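# Exact Rates of Online Gradient Descent beyond Least Squares in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the least squares loss, online gradient descent is the relaxed randomized Kaczmarz algorithm (RK), and one pass with tuned step-sizes attains the minimax rates in Hilbert spaces. We prove that this fails for logistic regression, and we determine the exact rates. Let $s_1\in[0,1/2]$ be the regularity of the target and $s_*\in[0,1]$ the capacity exponent. The best worst-case excess risk of online gradient descent after $m$ observations is of order $m^{-(1+2s_1)\vartheta}$, where $\vartheta=\min\{1/(1+2s_1+s_*),\,2/(3+2s_1)\}$. This is minimax optimal if and only if $s_1+s_*\ge 1/2$. Already in the plane, the condition number-free rate is $m^{-2/3}$ instead of $m^{-1}$. The lower bound allows adaptive step-sizes and batch sizes, weight decay, and averaging. Up to a logarithmic factor, it holds for one fixed distribution. The upper bounds cover a class of convex losses, and both strong and weak errors. We also show that RK with periodically refreshed labels attains the minimax rates in the whole range, in a single pass.

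**Keywords:** online gradient descent, randomized Kaczmarz algorithm, Hilbert space, logistic regression, weak convergence, minimax rates

## 1 Introduction

Fix a real separable Hilbert space $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$. Let $(\xi_i,y_i)$, $i\ge1$, be independent copies of a random pair $(\xi,y)\in H\times\mathbb R$ with $\|\xi\|\le1$. Let $\ell(u,y)$ be a loss that is convex in $u$, with a (sub)derivative $\ell'$ in $u$. Online gradient descent (OGD) starts from $x_1=0$ and sets

$$x_{k+1}=x_k-\eta_k\,\ell'(\langle\xi_k,x_k\rangle,y_k)\,\xi_k,\qquad k\ge1. \tag{1}$$

Taking $\xi_k=K(u_k,\cdot)$ for a Mercer kernel $K$ gives kernel-based online learning. For the least squares loss, (1) is RK [22] with relaxation. Our main example is the *logistic model*, in which $y\in\{0,1\}$ and $\mathbb P(y=1\mid\xi)=g(\langle\xi,x^0\rangle)$, where $g(u)=1/(1+e^{-u})$ and $x^0\in H$ is unknown. With the logistic loss, (1) reads

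$$x_{k+1}=x_k+\eta_k\big(y_k-g(\langle\xi_k,x_k\rangle)\big)\xi_k. \tag{2}$$

For least squares the theory is well developed. Under regularity and capacity assumptions, suitable step-sizes make one pass of (1) as accurate as the best batch method [24, 10, 15, 13, 17]. Guo, Lin and Zhou [13] also study the *weak* error $\mathbb E\langle x',x_k-x^0\rangle^2$. In their Example 2.4, with noisy data and a constant step-size $\eta$, the mean squared norm of the error diverges while the weak error is eventually $O(\eta)$. This is our starting point, because the nonlinearity in (1) sees the iterate only through the linear measurement $\langle\xi_k,x_k\rangle$.

For other losses, the standard bounds on (1) do not use the capacity of the space [18, 25]. For (2) they give the excess risk $O(m^{-1/2})$, and the faster rate in [3] involves the smallest eigenvalue of the Hessian. Regularized empirical risk minimization, in contrast, attains the least squares rates for the logistic loss as well [19]. We ask whether this gap comes from the analysis or from the algorithm. We show that both contribute, and we find the exact boundary.

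We consider three settings.

1. **OGD-AS**, Algorithm (2) with an *arbitrary schedule*. At step $k$, a step-size $\eta_k\in[0,8]$ and a batch size $b_k\ge1$ are chosen on the basis of the past. Then $b_k$ fresh observations are drawn, and
$$x_k^+=x_k+\frac{\eta_k}{b_k}\sum_{(\xi,y)\text{ in the batch}}\big(y-g(\langle\xi,x_k\rangle)\big)\xi,\qquad x_{k+1}=\gamma_kx_k^+. \tag{3}$$
The factor $\gamma_k\in[0,1]$ may also depend on the current batch, so weight decay and projection onto a centered ball are included. Since $g'\le1/4$, the interval $[0,8]$ corresponds to the relaxation range $[0,2]$ of RK. Write $\mathcal C_m$ for the convex hull of the iterates that have used at most $m$ observations. The output may be any point of $\mathcal C_m$.

2. **OGD-FH**, Algorithm (1) with a *finite horizon* $m$. Here $\eta_k\equiv\eta$, and the output $\bar x_m$ is the mean of the $x_k$ with $m/2<k\le m$.

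3. **RK-FL**, RK with *frozen labels*. The data are split into consecutive stages of lengths $n_1,n_2,\dots$. Stage $j$ starts from an anchor $z_j$, with $z_1=0$, and runs the linear iteration
$$x_{k+1}=\Big(1-\frac{\lambda_j}4\Big)x_k+\frac14\big(\tilde y_k-\langle\xi_k,x_k\rangle\big)\xi_k,\qquad \tilde y_k=\theta_k-\ell'(\theta_k,y_k). \tag{4}$$
Here $\theta_k$ is $\langle\xi_k,z_j\rangle$ truncated to an interval $[-R,R]$. The next anchor $z_{j+1}$ is the mean of the $n_j$ new iterates. Only three vectors are stored.

Section 2 states the results and compares them with earlier work. Sections 3, 4 and 5 treat the three settings in turn. Two technical proofs are in Appendix A.

## 2 Main Results and Discussions

Write
$$L=\mathbb E[\xi\otimes\xi],\qquad \mathcal N(\lambda)=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big).$$

**Definition 2.1** (Model $\mathbb M(R,\mu,M)$). *Let $R\ge2$, $0<\mu\le1$ and $M>0$. The model requires $|\ell'|\le1$, and a measurable target $f^0$ with $|f^0(\xi)|\le R$ such that*
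$$G_\xi(u)=\mathbb E\big[\ell'(f^0(\xi)+u,y)\mid\xi\big]$$
*almost surely has the following properties: (i) $G_\xi(0)=0$; (ii) $G_\xi$ has an $M$-Lipschitz derivative with $0\le G_\xi'\le1$; (iii) $G'_\xi\ge\mu$ on $[-2R,2R]$.*

A logistic model with $|\langle\xi,x^0\rangle|\le R$ satisfies this with $\mu=g'(3R)$ and $M=1$. Only the conditional mean of $\ell'$ has to be smooth. Thus quantile regression is also covered, with $G'_\xi$ the conditional density of the noise.

The excess risk and the approximation error are
$$\mathcal E(x)=\mathbb E\int_0^{\langle\xi,x\rangle-f^0(\xi)}G_\xi(u)\,du,\qquad \mathcal D(\lambda)=\inf_{x\in H}\Big\{\mathbb E\big(\langle\xi,x\rangle-f^0(\xi)\big)^2+\lambda\|x\|^2\Big\}.$$
If $f^0=\langle\cdot,x^0\rangle$, then $\mathcal E(x)\le\frac12\|L^{1/2}(x-x^0)\|^2$.

For $-1/2<s_1\le1/2$ and $0\le s_*\le1$, let $\mathcal P(s_1,s_*,R)$ be the class of logistic models on $\ell^2$ with
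$$|\langle\xi,x^0\rangle|\le R,\qquad\|L^{-s_1}x^0\|\le R,\qquad\mathcal N(\lambda)\le R\lambda^{-s_*}\quad(0<\lambda\le1). \tag{5}$$
The last condition follows from the capacity assumption $\operatorname{Tr}(L^{s_*})\le R$ of [13]. The value $s_*=0$ describes bounded dimension with an arbitrary condition number. For $s_1<0$, the norm $\|x^0\|$ is not bounded on the class.

**Analysis under Setting OGD-AS.** Our first theorem gives an obstruction that no schedule avoids, even one that knows $x^0$.

**Theorem 2.2.** *Let $-1/2<s_1<1/2$ and $\kappa=(1-2s_1)/(3+2s_1)$. For each sufficiently large $m$ there is a two-dimensional model in $\mathcal P(s_1,0,36)$ with the following property. For every schedule, with probability at least $1-\exp(-cm^\kappa)$,*
$$\mathcal E(x)\ge c\,m^{-2(1+2s_1)/(3+2s_1)}\qquad\text{for all }x\in\mathcal C_m. \tag{6}$$
*If $s_1\ge0$ and $s_2\in[0,1/2]$, there is also a deterministic $x'$ with $\|L^{-s_2}x'\|\le1$ such that, on the same event,*
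$$\|L^{s_2}(x-x^0)\|^2\ge\langle x',x-x^0\rangle^2\ge c\,m^{-4(s_1+s_2)/(3+2s_1)}\qquad\text{for all }x\in\mathcal C_m. \tag{7}$$

In infinite dimension, one model serves for all sample sizes.

**Theorem 2.3.** *Let $0\le s_1<1/2$. There is a logistic model with $\|L^{-s_1}x^0\|\le36$ and $\mathcal N(\lambda)\le C\log(2/\lambda)$ for $0<\lambda\le1$, with the following property. For all sufficiently large $m$ and every schedule, (6) and (7) hold with $c$ replaced by $c/\log^2m$, with probability at least $1-\exp(-cm^\kappa/\log^4m)$. The vector $x'$ may depend on $m$.*

On this model, Theorem 2.7 below gives the excess risk $O(m^{-1+\epsilon})$ for any $\epsilon>0$. So OGD loses a power of $m$ on a fixed, well-specified problem with bounded logits.

The mechanism is as follows. Label noise keeps a well-conditioned coordinate fluctuating with variance of order $\eta$. The curvature of $g$ turns these fluctuations into a force of order $\eta$ on a coordinate with a small eigenvalue $\lambda$. In our example the force always points away from the target. If the logit of the slow coordinate has error $\delta$, one step improves it by about $\lambda(\eta\delta-c\eta^2)$, which is $O(\lambda\delta^2)$ for every $\eta$. Halving the error therefore takes at least of order $1/(\lambda\delta)$ observations. Proposition 3.3 makes this precise.

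For a fixed step-size, a stationary bias of order $\eta$ is well known [11], as is noise-induced drift along flat directions [6]. For a fixed finite-dimensional problem, decreasing the step-sizes and averaging remove this bias asymptotically [21]. Theorems 2.2 and 2.3 show that no schedule removes it uniformly in the condition number, or in a Hilbert space. The proof of (6) also applies to averages of predicted probabilities, as proposed in [2].

**Analysis under Setting OGD-FH.** The next theorem shows that this obstruction is the only additional one.

**Theorem 2.4.** *Assume Model $\mathbb M(R,\mu,M)$. Let $0<\omega<1$, $1/m\le\eta\le m^{-\omega}/4$ and $t=m\eta$. Then*
$$\mathbb E\,\mathcal E(\bar x_m)\le C\Big\{\mathcal D(1/t)+\frac{\mathcal N(1/t)}m+\eta^2\Big\}. \tag{8}$$
*Suppose in addition that $\omega=1/3$, $f^0=\langle\cdot,x^0\rangle$, and $\|L^{-s_1}x^0\|\le R$ with $s_1\in[0,1/2]$. Then for $s_2\in[0,1/2]$ and $x'\in L^{s_2}(H)$,*
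$$\mathbb E\|L^{s_2}(\bar x_m-x^0)\|^2\le Ct^{1-2s_2}\Big\{t^{-1-2s_1}+\frac{1+\mathcal N(1/t)}m+\eta^2\Big\}, \tag{9}$$
$$\mathbb E\langle x',\bar x_m-x^0\rangle^2\le C\|L^{-s_2}x'\|^2\,t^{1-2s_2}\Big\{t^{-1-2s_1}+\frac1m+\eta^2\Big\}. \tag{10}$$

The classical convexity argument gives $C\{\mathcal D(1/t)+\eta\}$ in place of (8); compare [18]. Since $\mathcal N(1/t)/m\le\eta$, Bound (8) refines it. No assumption on eigenfunctions is made. To prove the theorem we subtract a linear noise process from the iterates. This process can be large in norm, but all its weak moments are small, and only those enter the nonlinear terms.

In the next corollary, the infima run over all OGD-AS procedures whose choices depend only on the data and on the parameters of the class. The suprema run over $\mathcal P=\mathcal P(s_1,s_*,R)$.

**Corollary 2.5.** *Let $R\ge36$, $-1/2<s_1\le1/2$, $0\le s_*\le1$, $0\le s_2\le1/2$, and*
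$$\vartheta=\min\Big\{\frac1{1+2s_1+s_*},\ \frac2{3+2s_1}\Big\}.$$
*As $m\to\infty$,*
$$\inf\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat x)\asymp m^{-(1+2s_1)\vartheta}, \tag{11}$$
$$\inf\sup_{\mathcal P}\mathbb E\|L^{s_2}(\hat x-x^0)\|^2\asymp m^{-(2s_1+2s_2)\vartheta}\qquad\text{if }s_1\ge0, \tag{12}$$
$$\inf\sup_{\mathcal P}\sup_{\|L^{-s_2}x'\|\le1}\mathbb E\langle x',\hat x-x^0\rangle^2\asymp m^{-4(s_1+s_2)/(3+2s_1)}\qquad\text{if }0\le s_1<1/2. \tag{13}$$
*Each rate is attained by OGD-FH.*

The case $s_1=0$ of (6) and (8) gives the following statement for Euclidean spaces.

**Corollary 2.6.** *For a logistic model on $\mathbb R^d$ with $\|x^0\|\le R$, and $m\ge8$, the step-size $\eta=m^{-1/3}/4$ gives*
$$\mathbb E\,\mathcal E(\bar x_m)\le C\big(m^{-2/3}+d/m\big),$$
*where $C$ depends only on $R$. If $d\ge2$ and $R\ge36$, no schedule improves the exponent $2/3$.* □

**Analysis under Setting RK-FL.** The obstruction disappears when the nonlinearity is evaluated at a frozen vector.

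**Theorem 2.7.** *Assume Model $\mathbb M(R,\mu,M)$ with $f^0=\langle\cdot,x^0\rangle$, and (5) with $s_1\in[0,1/2]$. Set*
$$\lambda_j=(1-\mu/4)^j,\qquad n_j=\big\lceil K_0\lambda_j^{-(1+2s_1+s_*)}\big\rceil,$$
*where $K_0=K_0(R,\mu)$ is sufficiently large. Let $\hat z_m$ be the latest anchor after $m$ observations. Then for all $m\ge1$ and $s_2\in[0,1/2]$,*
$$\mathbb E\|L^{s_2}(\hat z_m-x^0)\|^2\le Cm^{-(2s_1+2s_2)/(1+2s_1+s_*)}. \tag{14}$$

**Remark 2.8.** Let $0\le s_1\le1/2$. By Theorem 2.7 and Lemma A.1, the minimax excess risk on $\mathcal P(s_1,s_*,R)$ is of order $m^{-(1+2s_1)/(1+2s_1+s_*)}$. Comparison with (11) shows that
$$\text{OGD is minimax optimal for logistic regression}\iff s_1+s_*\ge\tfrac12 .$$
For least squares there is no such threshold in this range [10].

Reducing a generalized linear model to a sequence of least squares problems is an old idea [7, 1]. Bach and Moulines [4] use quadratic approximations to obtain the rate $O(1/m)$ for logistic regression in finite dimension. The single-pass methods of [12, 9] have bounds that involve condition numbers. The contribution of Theorem 2.7 is the minimax rate in Hilbert spaces, without second derivatives of the loss. Capacity-dependent optimal rates are also known for robust losses whose scale grows with the sample size [14], and for a method that truncates an explicit spherical harmonic expansion [5]. To our knowledge, neither sharp capacity-dependent rates for the plain iteration (2) with a general design, nor a lower bound of the form (6), was known.

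Some limits of our results should be noted. The constants in the upper bounds depend on $1/\mu$, which is exponential in $R$ for the logistic loss. The lower bound does not cover momentum, preconditioning, extrapolation with negative weights, or step-sizes that depend on the current batch. We do not treat $s_1>1/2$.

**Discussions on Some Notations.** The letters $c,C$ denote positive constants that depend only on $R,\mu,M,s_1,s_*,\omega$. We put $L^0=I$. For $s>0$, $L^{-s}x$ is the preimage of smallest norm. Write $\|x\|_\lambda^2=\langle x,(L+\lambda)x\rangle$. For $0\le s\le1/2$, spectral calculus gives
$$\|L^sx\|\le\lambda^{s-1/2}\|x\|_\lambda,\qquad\|(L+\lambda)^{-1/2}L^s\|\le\lambda^{s-1/2}. \tag{15}$$
If $0\preceq S\preceq T$ and $0\le s\le1/2$, the Löwner–Heinz inequality gives $S^{2s}\preceq T^{2s}$. By [13, Lemma B.1], it follows that $S^s(H)\subset T^s(H)$ and
$$\|T^{-s}S^sx\|\le\|x\|. \tag{16}$$

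## 3 Lower Bounds for Arbitrary Schedules

Let $\mathcal I$ be $\{1\}$ or the set of positive integers, and let $e_0$ and $e_i$, $i\in\mathcal I$, form an orthonormal basis. Take $p_i>0$ with $\sum_ip_i=1$, and $\epsilon_i\in(0,1/2]$. Put $\tau=24/25$ and $\lambda_i=p_i\epsilon_i^2/4$. The vector $\xi$ equals $e_0/4$ with probability $1/4$, and equals each of
$$\tfrac14e_0-\tau\epsilon_ie_i,\qquad\tfrac12e_0+\epsilon_ie_i,\qquad\epsilon_ie_i \tag{17}$$
with probability $p_i/4$. Thus $\|\xi\|^2\le1/2$.

Write $\theta(x)=\langle e_0/4,x\rangle$. The labels follow the logistic model with a target satisfying $\theta(x^0)=\theta^0:=-\log3$. So $g(\theta^0)=1/4$ and $g(2\theta^0)=1/10$. All constants up to the end of Proposition 3.3 are absolute.

The next lemma shows that the force on a slow coordinate has one sign on the whole line.

**Lemma 3.1.** *Let $h(\theta)=g(2\theta)-g(2\theta^0)-\tau\big(g(\theta)-g(\theta^0)\big)$. Then $h(\theta)\ge c\min\{1,(\theta-\theta^0)^2\}$ for all $\theta\in\mathbb R$.*

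*Proof.* With $q=g(\theta)\in(0,1)$ we have $g(2\theta)=q^2/(2q^2-2q+1)$. Hence
$$h(\theta)=\frac{(4q-1)^2(7-6q)}{50(2q^2-2q+1)}\ge\frac{(4q-1)^2}{50}.$$
It remains to note that $|g(\theta)-g(\theta^0)|\ge c\min\{1,|\theta-\theta^0|\}$. □

Fix $x\in H$, $\eta\in[0,8]$ and $b\ge1$, and let $x^+$ be the result of the gradient step in (3). The next lemma expresses that no schedule can hold $\theta$ at $\theta^0$. We use a bounded correction term, as in the perturbed Lyapunov function method [16].

**Lemma 3.2.** *There are a $C^1$ function $V:H\to\mathbb R$ and constants $c_0,C_0>0$ such that $|V(x)|$, $\|\nabla V(x)\|$ and $|\langle\nabla V(x),x\rangle|$ are at most $C_0$, and*
$$\mathbb EV(x^+)-V(x)\le\eta\,h(\theta(x))-c_0\eta^2/b. \tag{18}$$

*Proof.* Let $\psi$ be smooth and compactly supported, with $\psi(\theta)=(\theta-\theta^0)^2$ for $|\theta-\theta^0|\le2$. For $a\in(0,1)$ to be chosen, set
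$$V(x)=-a\,\psi(\theta(x))+a^{3/2}N(x),\qquad N(x)=\|\nabla\mathcal E(x)\|^2.$$
We have $\|\nabla\mathcal E\|\le1$. The Hessian $\nabla^2\mathcal E(x)=\mathbb E[g'(\langle\xi,x\rangle)\xi\otimes\xi]$ lies between $0$ and $I/8$ and is Lipschitz in $x$. So $\nabla N=2\nabla^2\mathcal E\,\nabla\mathcal E$ is bounded and Lipschitz. Also $\|\nabla^2\mathcal E(x)x\|\le\sup_u|ug'(u)|<\infty$. The three bounds on $V$ follow, and $V$ is $Ca$-Lipschitz.

Write $\theta=\theta(x)$, and suppose first that $|\theta-\theta^0|\le1$. Put $F=\langle e_0/4,\nabla\mathcal E(x)\rangle$. The increment $\theta(x^+)-\theta$ has mean $-\eta F$ and absolute value at most $\eta/8\le1$. Its variance is at least $c\eta^2/b$, because the label at $\xi=e_0/4$ has conditional variance $3/16$. Therefore
$$\mathbb E\psi(\theta(x^+))-\psi(\theta)\ge-2\eta|\theta-\theta^0||F|+c\eta^2/b. \tag{19}$$

Let $x^\circ=\mathbb Ex^+=x-\eta\nabla\mathcal E(x)$, and let $S$ be the mean of the Hessian over the segment from $x$ to $x^\circ$. Then $\nabla\mathcal E(x^\circ)=(I-\eta S)\nabla\mathcal E(x)$ and $0\preceq\eta S\preceq I$, so $(I-\eta S)^2\preceq I-\eta S$. On the segment, $\theta(\cdot)$ stays within distance $2$ of $\theta^0$. The atom at $e_0/4$ thus gives $S\succeq c\,e_0\otimes e_0$, and $N(x^\circ)\le N(x)-c\eta F^2$. Since $\nabla N$ is Lipschitz and $\mathbb E\|x^+-x^\circ\|^2\le\eta^2/b$,
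$$\mathbb EN(x^+)-N(x)\le-c\eta F^2+C\eta^2/b. \tag{20}$$
Combining (19) and (20), and maximizing over $|F|$, we get
$$\mathbb EV(x^+)-V(x)\le Ca^{1/2}\eta(\theta-\theta^0)^2-(ca-Ca^{3/2})\eta^2/b.$$
By Lemma 3.1, this implies (18) when $a$, and then $c_0$, are small enough.

If $|\theta-\theta^0|>1$, then $h(\theta)\ge c$, while $|V(x^+)-V(x)|\le Ca\eta$ and $\eta^2/b\le8\eta$. So (18) again holds for small $a$ and $c_0$. □

**Proposition 3.3.** *Fix $i\in\mathcal I$, and write $p=p_i$, $\lambda=\lambda_i$ and $w(x)=\langle\epsilon_ie_i,x\rangle$. Suppose that $\delta:=w(x^0)>0$ and $m\lambda\delta\le c_0/8$. Then for every schedule,*
$$\mathbb P\big(w(x)>\delta/2\text{ for some }x\in\mathcal C_m\big)\le Cm\exp(-cp^2\delta/\lambda).$$

*Proof.* Define $\Phi=w/\lambda+V$. We examine the two operations in (3) separately.

*The gradient step.* Write $w=w(x)$ and $\theta=\theta(x)$. From (17),
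$$\frac{\mathbb Ew(x^+)-w}{\lambda}=-\eta\Big[g(2\theta+w)-g(2\theta^0+\delta)-\tau\big(g(\theta-\tau w)-g(\theta^0-\tau\delta)\big)+g(w)-g(\delta)\Big].$$
Since $g'\le1/4$, the bracket is at least $h(\theta)-\frac34(|w|+\delta)$. If $0\le w\le\delta/2$, Lemma 3.2 gives
$$\mathbb E\Phi(x^+)-\Phi(x)\le2\eta\delta-c_0\eta^2/b.$$

Replacing one observation of the batch changes $\Phi(x^+)$ by at most $C\eta/(pb)$. The bounded differences inequality [20] states that a function $X$ of $b$ independent variables, with differences at most $\beta$, satisfies $\log\mathbb Ee^{\alpha(X-\mathbb EX)}\le\alpha^2b\beta^2/8$. Take $\alpha=c_1p^2$ with $c_1\le1$ small. For $0\le w\le\delta/2$ we obtain
$$\log\mathbb Ee^{\alpha(\Phi(x^+)-\Phi(x))}\le\alpha\Big(2\eta\delta-\frac{c_0\eta^2}{2b}\Big)\le\frac{2\alpha b\delta^2}{c_0}. \tag{21}$$
If $w<0$, then $\Phi(x^+)\le32/p+C_0$, so $e^{\alpha\Phi(x^+)}\le C$.

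*The shrinking step.* For every $x\in H$ and $\gamma\in[0,1]$ we claim that
$$\Phi(\gamma x)\le\max\{\Phi(x),2C_0\}. \tag{22}$$
This is clear if $w(\gamma x)/\lambda\le C_0$. Otherwise, for $u\in[\gamma,1]$,
$$u\frac{d}{du}\Phi(ux)=\frac{w(ux)}\lambda+\langle\nabla V(ux),ux\rangle\ge0,$$
and so $\Phi(\gamma x)\le\Phi(x)$.

*Conclusion.* Let $m_k=\sum_{j<k}b_j$, let $T$ be the first $k$ with $w(x_k)>\delta/2$, and put
$$Z_k=\exp\big(\alpha\Phi(x_k)-2\alpha m_k\delta^2/c_0\big).$$
By (21), the bound for $w<0$, and (22), the conditional mean of $Z_{k+1}$ given the past is at most $Z_k+C$ on $\{k<T\}$. As $Z_1\le C$, we get $\mathbb EZ_{T\wedge(m+1)}\le Cm$.

Since $w$ is linear, the event in the proposition implies $T\le m+1$ and $m_T\le m$. The assumption on $m$ then gives $Z_T\ge\exp\big(\alpha\delta/(4\lambda)-C_0\big)$. Markov's inequality finishes the proof. □

*Proof of Theorems 2.2 and 2.3.* Set
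$$x^0=4\theta^0e_0+\sum_{i\in\mathcal I}\sqrt{p_i}\,\lambda_i^{s_1}e_i.$$
For coordinate $i$ this gives $\delta=2\lambda_i^{1/2+s_1}\le2$. In particular, all logits are bounded by $5$.

The atoms $e_0/4$ and $\epsilon_ie_i$ show that
$$L\succeq D:=\tfrac1{64}e_0\otimes e_0+\sum_i\lambda_i\,e_i\otimes e_i.$$
For $s_1\ge0$, (16) gives $\|L^{-s_1}x^0\|^2\le\|D^{-s_1}x^0\|^2\le1024\log^23+1<36^2$. Also $\langle e_i,Le_i\rangle\le3\lambda_i$. For $s_1<0$ and $\mathcal I=\{1\}$, Jensen's inequality therefore gives $\|L^{-s_1}e_1\|\le(3\lambda_1)^{-s_1}$, so $\|L^{-s_1}x^0\|\le4\log3+\sqrt3$. Finally,
$$\mathcal N(\lambda)\le1+\sum_i\min\{1,3\lambda_i/\lambda\}. \tag{23}$$

For Theorem 2.2, take $\mathcal I=\{1\}$ and $i=1$, and choose $\epsilon_1$ so that $2m\lambda_1^{3/2+s_1}=c_0/8$.

For Theorem 2.3, take $p_i=1/(i(i+1))$ and $\epsilon_i=2^{-i}$. Then (23) gives $\mathcal N(\lambda)\le C\log(2/\lambda)$. Let $i$ be the least index with $2m\lambda_i^{3/2+s_1}\le c_0/8$. Here $\lambda_{i+1}/\lambda_i\in[1/12,1/4]$, so $p_i\ge c/\log^2m$.

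In both cases $\lambda_i\asymp m^{-2/(3+2s_1)}$ and $\delta/\lambda_i\asymp m^\kappa$. By Proposition 3.3, with the stated probability every $x\in\mathcal C_m$ has $w(x)\le\delta/2$. The true logit at the atom $\epsilon_ie_i$ is $\delta\le2$, so this atom alone contributes at least $cp_i\delta^2$ to $\mathcal E(x)$. This proves (6) and its version in Theorem 2.3.

For (7), take $x'=\lambda_i^{s_2}e_i=D^{s_2}e_i$. By (16), $\|L^{-s_2}x'\|\le1$, and
$$\|L^{s_2}(x^0-x)\|\ge\langle x',x^0-x\rangle\ge\tfrac12\sqrt{p_i}\,\lambda_i^{s_1+s_2}.\qquad\square$$

## 4 Error Analysis for General Losses

Throughout this section the assumptions of Theorem 2.4 hold. We write $\mathbb E_\xi$ for integration over a fresh $\xi$ only, and $G$ for $G_\xi$. Let
$$A=\mathbb E[G'(0)\,\xi\otimes\xi],\qquad\text{so that}\qquad\mu L\preceq A\preceq L.$$
Iteration (1) has the form $x_{k+1}=x_k-\eta\nabla\mathcal E(x_k)+\eta\zeta_k$. The $\zeta_k$ are martingale differences with $\|\zeta_k\|\le2$. Since $|\ell'|\le1$, their conditional covariances are at most $L\preceq A/\mu$. Following the linearization idea of [21], define
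$$\nu_1=0,\qquad\nu_{k+1}=(I-\eta A)\nu_k+\eta\zeta_k.$$
A bar over a sequence denotes its mean over $m/2<k\le m$.

**Lemma 4.1.** *For $\|x\|\le1$, $q\ge2$ and all $k$,*
$$\mathbb E|\langle x,\nu_k\rangle|^q\le C_q\,\eta^{q/2}. \tag{24}$$
*Moreover,*
$$\mathbb E\|\bar\nu\|_{1/t}^2\le\frac{C\mathcal N(1/t)}m,\qquad\mathbb E\langle x',\bar\nu\rangle^2\le\frac{Ct^{1-2s_2}}m\|L^{-s_2}x'\|^2. \tag{25}$$

*Proof.* We have $\langle x,\nu_k\rangle=\sum_{j<k}\eta\langle(I-\eta A)^{k-1-j}x,\zeta_j\rangle$. The terms are martingale differences bounded by $2\eta$. Their conditional variances add up to at most
$$\mu^{-1}\eta^2\sum_{l\ge0}\langle x,A(I-\eta A)^{2l}x\rangle\le\eta/\mu.$$
By Burkholder's inequality [8], a martingale with increments bounded by $\beta$ and total conditional variance at most $v$ has $q$-th absolute moment at most $C_q(v^{q/2}+\beta^q)$. This gives (24).

Next, $\bar\nu=\sum_{j<m}Q_j(A)\zeta_j$ with polynomials $Q_j$ that satisfy, for $0<u\le1$,
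$$0\le Q_j(u)\le\frac2m\min\{t,1/u\}\le\frac4{m(u+1/t)}.$$
Hence $\mathbb E[\bar\nu\otimes\bar\nu]\preceq Cm^{-1}A(A+1/t)^{-2}$. Now (25) follows from $\mu L\preceq A\preceq L$ and (15). □

The nonlinearity is handled by one scalar inequality. Put $\varphi(u)=\min\{u^2,|u|\}$, and fix $q=4+2/\omega$. Since $t\le m\le\eta^{-1/\omega}$, we have $t\eta^{q/2}\le\eta^2$.

**Lemma 4.2.** *Let $|a|\le R$, $|u|\le(4+R)t$ and $n\in\mathbb R$. Define*
$$\Delta=G(a+n+u)-G(a+n),\qquad\pi=G(a+n)-G(a)-G'(0)n.$$
*Then*
$$2u(\Delta+\pi)-\tfrac12(\Delta+\pi)^2\ge\tfrac\mu2\varphi(u)-C\big(n^4+a^2n^2+t|n|^q\big). \tag{26}$$

*Proof.* As $0\le G'\le1$, we have $\Delta^2\le u\Delta$. So the left side is at least $u\Delta-2|u\pi|-\pi^2$. Also
$$|\pi|\le\min\{|n|,\ M|n|(|a|+|n|)\}.$$

Suppose $|n|\le\mu/4$. Then $G'\ge\mu$ within distance $1$ of $a+n$, so $u\Delta\ge\mu\varphi(u)$. Moreover $2|u\pi|\le\frac\mu2\varphi(u)+\frac2\mu\pi^2$. For $|u|\le1$ this is Young's inequality, and for $|u|>1$ it follows from $|\pi|\le\mu/4$. This gives (26).

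Suppose $|n|>\mu/4$. Then $u\Delta\ge0$, and since $t\ge1$,
$$\tfrac\mu2\varphi(u)+2|u\pi|+\pi^2\le Ct(1+n^2)\le Ct|n|^q.\qquad\square$$

We also need a rate for gradient descent without noise. Its proof is in Appendix A.

**Lemma 4.3.** *Suppose $f^0=\langle\cdot,x^0\rangle$ and $\|L^{-s_1}x^0\|\le R$ with $s_1\in[0,1/2]$. Let $\tilde x_1=0$, $\tilde x_{k+1}=\tilde x_k-\eta\nabla\mathcal E(\tilde x_k)$ and $\tilde r_k=\tilde x_k-x^0$. Then for all $k\ge1$,*
$$\mu\eta\sum_{l\ge k}\|L^{1/2}\tilde r_l\|^2\le\|\tilde r_k\|^2\le\min\{R^2,\ C(\eta k)^{-2s_1}\}.$$

*Proof of Theorem 2.4.* Write $n_k=\langle\xi,\nu_k\rangle$.

We first prove (8). Let $v_k=x_k-\nu_k$ and $u_k=\langle\xi,v_k\rangle-f^0(\xi)$. For $k\le m$ we have $\|x_k\|\le t$ and $\|\nu_k\|\le2t$, so $|u_k|\le3t+R$. Define $\Delta_k,\pi_k$ as in Lemma 4.2, with $(a,n,u)=(0,n_k,u_k)$. The martingale term cancels, and
$$v_{k+1}=v_k-\eta\,\mathbb E_\xi[(\Delta_k+\pi_k)\xi]. \tag{27}$$
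Fix $x\in H$ and put $\beta=\langle\xi,x\rangle-f^0(\xi)$. Using $\eta\le1/4$ and $2\beta z\le4\beta^2+z^2/4$, we get
$$\begin{aligned}\|v_{k+1}-x\|^2-\|v_k-x\|^2&\le-2\eta\,\mathbb E_\xi[(u_k-\beta)(\Delta_k+\pi_k)]+\eta^2\,\mathbb E_\xi(\Delta_k+\pi_k)^2\\&\le4\eta\,\mathbb E_\xi\beta^2-\eta\,\mathbb E_\xi\big[2u_k(\Delta_k+\pi_k)-\tfrac12(\Delta_k+\pi_k)^2\big].\end{aligned} \tag{28}$$
Apply (26), sum over $k\le m$, and take expectations with (24). After minimizing over $x$,
$$\frac1m\sum_{k\le m}\mathbb E\varphi(u_k)\le C\big(\mathcal D(1/t)+\eta^2\big).$$
The function $u\mapsto\int_0^uG$ is convex and at most $\varphi(u)$, and $\varphi(u+n)\le4\varphi(u)+4n^2$. As $\langle\xi,\bar x_m\rangle-f^0(\xi)$ is the mean of the numbers $u_k+\langle\xi,\bar\nu\rangle$, it follows that
$$\mathbb E\,\mathcal E(\bar x_m)\le\frac8m\sum_{k\le m}\mathbb E\varphi(u_k)+4\,\mathbb E\|L^{1/2}\bar\nu\|^2.$$
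With (25), this proves (8).

For (9) and (10), define $d_k$ by the error decomposition
$$x_k-x^0=\tilde r_k+\nu_k+d_k. \tag{29}$$
Then $d_1=0$, and $\|d_k\|\le4t$ for $k\le m$. Now take $a_k=\langle\xi,\tilde r_k\rangle$ and $u_k=\langle\xi,d_k\rangle$, and define $\Delta_k,\pi_k$ from $(a_k,n_k,u_k)$. Lemma 4.3 gives $|a_k|\le R$. The sequence $d_k$ satisfies the recursion (27). Hence (28) holds with $d_k$ in place of $v_k-x$ and with $\beta=0$. By (26), on every sample path,
$$\max_{k\le m}\|d_k\|^2+\eta\sum_{k\le m}\mathbb E_\xi\varphi(u_k)\le Z:=C\eta\sum_{k\le m}\mathbb E_\xi\big[n_k^4+a_k^2n_k^2+t|n_k|^q\big].$$
The vectors $\tilde r_k$ are deterministic. So Minkowski's inequality, (24) and Lemma 4.3 give
$$(\mathbb EZ^2)^{1/2}\le C\eta\sum_{k\le m}\big(\eta^2+\eta\|L^{1/2}\tilde r_k\|^2\big)\le C(t\eta^2+\eta).$$
The right side is bounded, because $t\eta^2=m\eta^3\le1$. Since $u_k^2\le(1+\|d_k\|)\varphi(u_k)$, convexity yields
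$$\mathbb E\|\bar d\|_{1/t}^2\le\frac Ct\,\mathbb E\big[Z+Z^{3/2}\big]\le C\Big(\eta^2+\frac1m\Big). \tag{30}$$
By Lemma 4.3 and convexity, the mean of the $\tilde r_k$ over $m/2<k\le m$ has squared $\|\cdot\|_{1/t}$ norm at most $Ct^{-1-2s_1}$. Insert this bound, (25) and (30) into (29), and apply (15). This proves (9). For (10), use the second bound in (25) for $\bar\nu$, and use $|\langle x',x\rangle|\le\|L^{-s_2}x'\|\,\|L^{s_2}x\|$ for the other two terms. □

*Proof of Corollary 2.5.* Take $\eta=m^{\vartheta-1}/4$, so that $t\asymp m^\vartheta$. By the definition of $\vartheta$, both $t^{s_*}/m$ and $\eta^2$ are $O(t^{-1-2s_1})$.

If $s_1\ge0$, then $\vartheta\le2/3$, and (9) gives the upper bounds in (11) and (12). If $s_1<0$, use (8) with $\omega=1-\vartheta$ and
$$\mathcal D(\lambda)=\lambda\langle x^0,L(L+\lambda)^{-1}x^0\rangle\le R^2\lambda^{1+2s_1}.$$
For (13), use (10) with $t=m^{2/(3+2s_1)}/4$.

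Since $\mathcal P(s_1,0,36)\subset\mathcal P$, Theorem 2.2 gives the lower bound in (13), and those in (11) and (12) when $s_1+s_*<1/2$. When $s_1+s_*\ge1/2$, we have $\vartheta=1/(1+2s_1+s_*)$ and Lemma A.1 applies. □

## 5 Minimax Rates with Frozen Labels

*Proof of Theorem 2.7.* Consider one stage, conditionally on its anchor $z$. Write $\lambda$ and $n$ for its parameters, index its iterates from $x_1=z$, and put $\varepsilon=\|z-x^0\|_\lambda$. Let $x^\dagger=(L+\lambda)^{-1}\mathbb E[\tilde y\,\xi]$.

Let $u$ be the truncation of $\langle\xi,z\rangle$ minus $\langle\xi,x^0\rangle$. Then $|u|\le\min\{2R,|\langle\xi,z-x^0\rangle|\}$, and
$$\mathbb E[\tilde y\mid\xi]=\langle\xi,x^0\rangle+u-G_\xi(u),\qquad|u-G_\xi(u)|\le(1-\mu)|u|.$$
Thus $x^\dagger-x^0=(L+\lambda)^{-1}\big(\mathbb E[(u-G_\xi(u))\xi]-\lambda x^0\big)$. The Cauchy–Schwarz inequality and (15) give
$$\|x^\dagger-x^0\|_\lambda\le(1-\mu)\varepsilon+R\lambda^{1/2+s_1}. \tag{31}$$

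With $P=I-(L+\lambda)/4$, Iteration (4) becomes
$$x_{k+1}-x^\dagger=P(x_k-x^\dagger)+\zeta_k/4,$$
where $\zeta_k$ is $(\tilde y_k-\langle\xi_k,x_k\rangle)\xi_k$ minus its conditional mean. Let
$$W=\max_{k\le n}\sup_{\|v\|\le1}\mathbb E\langle v,x_k\rangle^2,\qquad\sigma^2=2(R+1)^2+2W.$$
Since $|\tilde y_k|\le R+1$ and $x_k$ is independent of $\xi_k$, we have $\mathbb E[\zeta_k\otimes\zeta_k]\preceq\sigma^2L$. So the covariance of $x_k$ is at most
$$\frac{\sigma^2}{16}L\sum_{l\ge0}P^{2l}\preceq\frac{\sigma^2}4I.$$
Also, by (31), $\|\mathbb Ex_k\|\le\|z\|+\|z-x^\dagger\|\le2R+3\varepsilon/\sqrt\lambda$. Hence $W\le(2R+3\varepsilon/\sqrt\lambda)^2+\sigma^2/4$, which gives $\sigma^2\le C(1+\varepsilon^2/\lambda)$.

Let $z^+$ be the next anchor. Summing the powers of $P$, we obtain
$$\|\mathbb Ez^+-x^\dagger\|_\lambda\le\frac4{n\lambda}\|z-x^\dagger\|_\lambda,\qquad\mathbb E\|z^+-\mathbb Ez^+\|_\lambda^2\le\frac{\sigma^2\mathcal N(\lambda)}n.$$
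Our choice of $n$ gives $n\lambda\ge K_0$ and $\mathcal N(\lambda)/n\le R\lambda^{1+2s_1}/K_0$. Together with (31), for $K_0$ large this yields
$$\big(\mathbb E\|z^+-x^0\|_\lambda^2\big)^{1/2}\le(1-\mu/2)\varepsilon+C\lambda^{1/2+s_1}.$$

Put $\varepsilon_j=(\mathbb E\|z_{j+1}-x^0\|_{\lambda_j}^2)^{1/2}$. As $\lambda_j$ decreases, Minkowski's inequality gives
$$\varepsilon_j\le(1-\mu/2)\varepsilon_{j-1}+C\lambda_j^{1/2+s_1}.$$
Since $(1-\mu/4)^{1/2+s_1}\ge1-\mu/4>1-\mu/2$, it follows that $\varepsilon_j\le C\lambda_j^{1/2+s_1}$.

The stage lengths grow geometrically. So if $j\ge0$ stages are complete after $m$ observations, then $\lambda_j\asymp m^{-1/(1+2s_1+s_*)}$. Now (15) gives (14). □

## Appendix

### A Some Technical Proofs

*Proof of Lemma 4.3.* Put $\sigma_k=\|L^{1/2}\tilde r_k\|$. We have $\|\tilde r_1\|\le R$. Also $G(a)^2\le aG(a)$, and $aG(a)\ge\mu a^2$ for $|a|\le R$. By induction,
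$$\|\tilde r_{k+1}\|^2\le\|\tilde r_k\|^2-\mu\eta\sigma_k^2.$$
This proves everything except the decay for $s_1>0$. We first obtain some polynomial decay, and then improve the exponent.

Let $k_j=1+(2^j-1)\lceil1/\eta\rceil$ and $I_j=[k_j,k_{j+1})$, so that $2^j\le\eta|I_j|\le2^{j+1}$. Put $P_j=\|\tilde r_{k_j}\|$ and $Q_j=P_j^2-P_{j+1}^2$. Then
$$\eta\sum_{k\in I_j}\sigma_k^2\le Q_j/\mu,\qquad\eta\sum_{k\in I_j}\sigma_k\le C2^{j/2}Q_j^{1/2}. \tag{32}$$

*Step 1.* Choose $k\in I_j$ with $\sigma_k^2\le2^{-j}Q_j/\mu$. Take the inner product of $\tilde r_k=-x^0-\eta\sum_{l<k}\nabla\mathcal E(\tilde x_l)$ with $\tilde r_k$. We have
$$|\langle\tilde r_k,x^0\rangle|\le R\sigma_k^{2s_1}\|\tilde r_k\|^{1-2s_1},\qquad|\langle\tilde r_k,\nabla\mathcal E(\tilde x_l)\rangle|\le\sigma_k\sigma_l.$$
With (32) and $2\sqrt{Q_iQ_j}\le Q_i+Q_j$, this gives
$$P_{j+1}^2\le\|\tilde r_k\|^2\le C2^{-js_1}+CS_j,\qquad S_j:=\sum_{i\le j}2^{(i-j)/2}Q_i.$$
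Let $U_j=P_{j+1}^2+S_j$. Then $U_j\le CS_j+C2^{-js_1}$, and therefore
$$U_{j+1}=U_j-(1-2^{-1/2})S_j\le(1-c)U_j+C2^{-js_1}.$$
Hence $P_j\le C2^{-jp}$ for some $p=p(R,\mu,s_1)>0$.

*Step 2.* Write $\tilde r_{k+1}=(I-\eta A)\tilde r_k-\eta\rho_k$. Since $|G(a)-G'(0)a|\le Ma^2$,
$$|\langle\rho_k,x\rangle|\le C\|\tilde r_k\|\,\sigma_k\,\|A^{1/2}x\|.$$
Fix a unit vector $x$ and $k=k_{j+1}$. The numbers $\eta\|A^{1/2}(I-\eta A)^{k-1-l}x\|^2$, $1\le l<k$, are nondecreasing in $l$ and have sum at most $1$. So for $i\le j$, their sum over $I_i$ is at most $(k_{i+1}-1)/(k-1)\le2^{i-j}$. By (32) and the Cauchy–Schwarz inequality,
$$\eta\sum_{l\in I_i}\big|\langle\rho_l,(I-\eta A)^{k-1-l}x\rangle\big|\le C2^{(i-j)/2}P_i^2.$$
By (16), $\|A^{-s_1}x^0\|\le C$, so $\|(I-\eta A)^{k-1}x^0\|\le C2^{-js_1}$. Therefore
$$P_{j+1}\le C2^{-js_1}+C\sum_{i\le j}2^{(i-j)/2}P_i^2.$$

Suppose $P_i\le C2^{-ip}$ for all $i$, and let $p'=\min\{s_1,3p/2\}$. Since $p'\le1/2$ and $p'<2p$, the last sum is at most $C2^{-jp'}\sum_i2^{i(p'-2p)}\le C2^{-jp'}$. So $p$ can be replaced by $p'$. Starting from Step 1, finitely many repetitions reach $p=s_1$. The monotonicity of $\|\tilde r_k\|$ completes the proof. □

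The following minimax bound is standard. We include the argument for the class (5).

**Lemma A.1.** *Let $\lambda=m^{-1/(1+2s_1+s_*)}$ and $s_2\in[0,1/2]$. For every estimator $\hat x$ based on $m$ observations, there is a model in $\mathcal P(s_1,s_*,1)$ with*
$$\mathbb E\,\mathcal E(\hat x)\ge c\lambda^{1+2s_1},\qquad\mathbb E\|L^{s_2}(\hat x-x^0)\|^2\ge c\lambda^{2s_1+2s_2}.$$

*Proof.* Let $d=\lfloor\lambda^{-s_*}\rfloor$, let $\xi$ be uniform on $\{\sqrt{d\lambda}\,e_i\}_{i=1}^d$, and let $x^0=\lambda^{s_1}d^{-1/2}\sum_{i=1}^d\pm e_i$. Then $L=\lambda I$ on the span of these vectors, the logits are $\pm\delta$ with $\delta=\lambda^{1/2+s_1}\le1$, and (5) holds with $R=1$.

Two sign vectors that differ in one place give sample laws with Kullback–Leibler divergence at most $m\delta^2/(2d)\le1$. In this situation Assouad's lemma [23, Theorem 2.12] states that, for some sign vector, the expected number of wrongly estimated signs is at least $\frac d2(1-2^{-1/2})$. Each coordinate of $\hat x$ with a wrong sign contributes at least $c\delta^2/d$ to $\mathcal E(\hat x)$, and at least $\lambda^{2s_1+2s_2}/d$ to $\|L^{s_2}(\hat x-x^0)\|^2$. □
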